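# Robust CUR Decomposition over Any Field: Exact Recovery and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUR decomposition of a low-rank matrix exists over every field, is computed by finitely many arithmetic operations, and is insensitive to the scaling of rows and columns. This paper asks whether a CUR decomposition can keep these properties while being robust to sparse outliers. Let $D=L+S$, where the rows of $L$ contain $k_1$ disjoint bases, its columns contain $k_2$ disjoint bases, and $S$ has at most $a$ nonzero entries per column and $b$ per row. Whenever $a/k_1+b/k_2<1/2$, we compute an exact CUR decomposition of $L$ from uniformly sampled rows and columns of $D$, over any field, with polynomially many operations. Neither incoherence nor a condition number enters. For real $\mu$-incoherent matrices of rank $r$, the condition admits every outlier fraction $\alpha<1/(4\mu r)$. The threshold is sharp in two senses. At equality, $L$ need not be determined by $D$. Any fixed distance beyond it, recovery is NP-hard under randomized reductions, even when $L$ is incoherent and is promised to be the only solution.

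## 1. Introduction

A large matrix of low rank is determined by a few of its own rows and columns. If $L$ has rank $r$ and $U=L(I,J)$ is a nonsingular $r\times r$ submatrix, then

$$L=CU^{-1}R,\qquad C=L(:,J),\quad R=L(I,:).\tag{1.1}$$

This is the *CUR decomposition*; see [10] for an overview. A single corrupted entry of $U$ can spoil the whole product. Cai, Hamm, Huang and Needell [1] therefore introduced *Robust CUR* decompositions for data $D=L+S$ with $S$ sparse. They sample rows and columns of $D$, clean the two samples with a Robust PCA (RPCA) solver, and assemble the results as in (1.1).

Their procedure differs in kind from the identity it protects. It converges only in the limit, it needs real data, and its guarantee depends on the incoherence $\mu$ and the condition number $\kappa$ of $L$. For example, changing the exposure of one frame of a video multiplies a column of $D$ by a constant. This moves no outlier and leaves every valid choice of $I,J$ valid. Yet it can make $\kappa$ arbitrarily large and $\mu$ nearly maximal, and the guarantee then becomes empty. We are led to the following question.

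> *Is there a Robust CUR decomposition that is as algebraic as (1.1), and how many outliers can it tolerate?*

We show that there is one. Its tolerance is also the best possible, even among methods for real incoherent matrices.

### 1.1. Main Ideas

We replace incoherence by *strength*, a fractional count of the disjoint bases among the rows or columns of $L$. To learn about $L$, we attach a random tall matrix $G_j$ to each column and a random tall matrix $H_i$ to each row. We then solve the linear system

$$\sum_j D_{ij}\,G_jZ_jH_i=0\quad\text{for every row } i\tag{1.2}$$

for matrices $Z_j$. In an intended solution, $Z_jH_i=0$ at every outlier $(i,j)$, and $\sum_jL_{ij}G_jZ_j=0$ for all $i$. Such a solution reveals linear dependencies among the columns of $L$, and enough dependencies allow us to correct some columns.

Intended solutions exist by a dimension count. The main work is to show that there are no others. We do this by counting transcendence degrees, using (1.1) to count the parameters of each low-rank matrix that occurs.

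### 1.2. Main Contributions

1. We give an elimination algorithm that recovers $L$ exactly over any field when $a/k_1+b/k_2<1/2$ (Theorem 3.1).
2. We show that strength passes to uniformly sampled submatrices with arbitrarily small relative loss (Theorem 3.3). This yields an exact Robust CUR decomposition, up to the same threshold, from a small cross of $D$ (Theorem 3.4).
3. We show that uniqueness can fail at every positive rational point of the line $a/k_1+b/k_2=1/2$ (Proposition 3.6).
4. We show that just beyond the threshold, RPCA is NP-hard even on incoherent instances with a unique solution (Theorem 3.7).

Our algorithms assume exact arithmetic and exactly low-rank $L$. We make no claim about dense noise or practical speed.

### 1.3. Prior Art

RPCA was formulated in [3, 4]. For an adversarial fraction $\alpha$ of outliers in each row and column, convex programs [6, 13] and alternating projections [17] succeed when $\alpha\mu r$ is below a small constant. For instance, inserting the incoherence bounds into the recovery conditions of Hsu, Kakade and Zhang [13] gives $\alpha\mu r<1/8$. The analysis in [1] applies [17] to submatrices of incoherence $O(\kappa^2\mu)$, which calls for $\alpha=O(1/(\kappa^2\mu r))$. The iterative CUR methods of [2, 11] were presented without recovery guarantees.

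Closest to our question is the coherence-free method of Pimentel-Alarcón and Nowak [19]. It assumes general position and searches at random for uncorrupted $(r+1)\times(r+1)$ submatrices. For scattered outliers a trial succeeds with probability about $(1-\alpha)^{(r+1)^2}$, which is exponentially small in $r$ when $\alpha\asymp1/r$. Hardt and Moitra [12] found a computational threshold for a different model, in which entire columns are outliers. Known hardness results for RPCA concern unrestricted inputs [9], or a constant outlier fraction under the planted clique hypothesis [5].

Several of our tools are borrowed. Strength comes from matroid base packing [8]. Yan et al. [24] use the same support condition over arbitrary fields for matrix completion, and parts 1 and 4 of Lemma 4.1 correspond to their Lemma B.3. The first part of Theorem 3.3 is a version of Karger's matroid sampling theorem [15]. The unknowns in (1.2) act as error locators in the manner of [18, 23], although here the code is unknown. Interpolating from several bases goes back to Prange [20]. The count in Appendix A uses the idea of Shearer's inequality [7] and was suggested by Kac's dimension counts for quiver representations [14].

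## 2. Preliminaries and Layout

Throughout, $\mathbb F$ is a field, $[n]=\{1,\dots,n\}$, and $D=L+S\in\mathbb F^{m\times n}$ with $\operatorname{rank}L=r\ge1$. For a subspace $\mathcal U\subseteq\mathbb F^m$, let $\operatorname{supp}\mathcal U$ be the set of coordinates at which some vector of $\mathcal U$ is nonzero.

**Definition 2.1.** The *row strength* and *column strength* of $L$ are
$$k_1(L)=\min_{0\ne\mathcal U\subseteq\operatorname{col}L}\frac{|\operatorname{supp}\mathcal U|}{\dim\mathcal U},\qquad k_2(L)=k_1(L^\top).$$
We assume, for given positive numbers $k_1,k_2$, that
$$k_1(L)\ge k_1\quad\text{and}\quad k_2(L)\ge k_2.\tag{A1}$$

**Definition 2.2.** For integers $a,b\ge1$, the matrix $S$ is *$(a,b)$-sparse* if
$$\max_j\|S(:,j)\|_0\le a\quad\text{and}\quad\max_i\|S(i,:)\|_0\le b.\tag{A2}$$
As in [1], $S$ is *$\alpha$-sparse* if these bounds hold with $\alpha m$ and $\alpha n$ in place of $a$ and $b$.

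We write
$$\gamma=\frac12-\frac a{k_1}-\frac b{k_2},\qquad \nu_1=\frac m{k_1r},\qquad\nu_2=\frac n{k_2r}.$$

Over $\mathbb R$, the *leverage scores* of the rows of $L$ are the diagonal entries of the orthogonal projection onto $\operatorname{col}L$. The incoherence $\mu_1(L)$ is $m/r$ times the largest of them, and $\mu_2(L)=\mu_1(L^\top)$. Lemma 4.1 shows that one may always take $\nu_i\le\mu_i(L)$.

We use the following results of Edmonds.

**Theorem 2.3** ([8]). *Let $(v_j)_{j\in X}$ be a finite family of vectors and $k$ a positive integer.*

1. *It can be partitioned into $k$ independent sets if and only if $|X'|\le k\operatorname{rank}X'$ for all $X'\subseteq X$.*
2. *It contains $k$ disjoint bases of its span if and only if deleting any $X'\subseteq X$ lowers its rank by at most $|X'|/k$.*

*Both properties can be tested, and the sets found, with polynomially many rank computations.*

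We also use the Schwartz–Zippel lemma [21]: a nonzero polynomial of degree $d$, evaluated at independent uniform elements of a finite set $\Sigma\subseteq\mathbb F$, vanishes with probability at most $d/|\Sigma|$. If $\mathbb F$ is too small to contain the set $\Sigma$ that we need, we compute in a finite extension.

### 2.1. Organization

Section 3 states the algorithms and main results. Section 4 develops the properties of strength and proves Theorem 3.3. Appendix A contains the key lemma on the system (1.2). Appendix B proves Theorems 3.1 and 3.4, Appendix C proves Proposition 3.6, and Appendix D proves Theorem 3.7.

## 3. Main Results

We first recover $L$ from all of $D$. We then apply that procedure to a small sampled core, and finally show that the threshold cannot be moved.

### 3.1. Removing Outliers by Elimination

Suppose that $\gamma>0$. One of $a/k_1$ and $b/k_2$ is below $1/4$, so after transposing if necessary we may assume $4a\le k_1$. Set
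$$p=\Big\lceil\frac a{4b\gamma}\Big\rceil,\qquad N=2bp,\qquad q=\Big\lceil\frac{2N}{k_1}\Big\rceil.\tag{3.1}$$
Given a failure probability $\delta\in(0,1)$, fix a finite set $\Sigma\subseteq\mathbb F$ with $|\Sigma|\ge n(m+n)N^2/\delta$.

The algorithm maintains a set $T$ of columns on which $L$ is known, and a known subspace $\mathcal Z\subseteq\ker L$.

**Algorithm 1: Robust elimination.**

*Input:* $D,a,b,k_1,k_2,\delta$. *Output:* $L$.

Start with $T=\emptyset$ and $\mathcal Z=0$. Repeat the following until $T=[n]$, for at most $2n$ rounds.

1. For $j\notin T$, let $v_j$ be the image of $e_j$ in $\mathbb F^n/(\mathcal Z+\operatorname{span}\{e_l:l\in T\})$. Test whether these vectors can be partitioned into $2b$ independent sets.
2. If they cannot, find an inclusion-minimal $X\subseteq[n]\setminus T$ that cannot be so partitioned. Compute $L(:,X)$ by Lemma B.1 and add $X$ to $T$.
3. If they can, let $T_0\subseteq T$ index a basis of the columns of $L(:,T)$. Draw new matrices $G_j\in\Sigma^{N\times p}$ for $j\in[n]$ and $H_i\in\Sigma^{N\times q}$ for $i\in[m]$, uniformly and independently. Find a nonzero solution of
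$$\Big(\sum_{j\notin T}D_{ij}G_jZ_j+\sum_{j\in T_0}L_{ij}A_j\Big)H_i=0\qquad(i\in[m])\tag{3.2}$$
in unknowns $Z_j\in\mathbb F^{p\times N}$ and $A_j\in\mathbb F^{N\times N}$. Put $A_j=G_jZ_j$ for $j\notin T$ and $A_j=0$ for $j\in T\setminus T_0$. Enlarge $\mathcal Z$ by the $N^2$ vectors $(A_j(s,s'))_{j\in[n]}$, where $s,s'\in[N]$.

**Theorem 3.1.** *Let $L$ and $S$ satisfy (A1) and (A2) over any field, with $\gamma>0$. Then $L$ is the only matrix of rank at most $r$ whose difference from $D$ is $(a,b)$-sparse. Algorithm 1 returns $L$ with probability at least $1-\delta$, using $\operatorname{poly}(m,n,1/\gamma)$ arithmetic operations and zero tests.*

**Remark 3.2.** The exact strengths are fractions with numerators at most $m$ and $n$ and denominators at most $r$. For them, $\gamma>0$ implies $\gamma\ge1/(2mn)$, so the cost is polynomial in $m,n$ all the way to the threshold. If only $a,b,r$ are known, one can try every such pair of fractions with $\gamma>0$ and check the output.

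Over $\mathbb Q$, the coefficients of (3.2) involve only $D$, $L$ and random integers. Bit lengths therefore do not compound between rounds, and the running time is polynomial in the bit lengths of $D$ and $L$.

### 3.2. Exact Robust CUR Decomposition

In [1], the bound on the incoherence of a sampled submatrix is larger than that of $L$ by a factor of order $\kappa^2$. For strength, the loss relative to the sampling rate is only $1-\varepsilon$.

**Theorem 3.3.** *Assume (A1), (A2) and $\gamma>0$. Let $0<\varepsilon\le1/2$, $\lambda\ge16\varepsilon^{-2}\log((m+n)/\delta)$ and $\theta_i=\min\{1,\lambda/k_i\}$. Put each row in $I$ with probability $\theta_1$ and each column in $J$ with probability $\theta_2$, independently. With probability at least $1-\delta/2$:*

1. *$L(I,J)$ has rank $r$, and $k_i(L(I,J))\ge k_i':=(1-\varepsilon)\theta_ik_i$ for $i=1,2$;*
2. *each column of $S(I,:)$ has at most $a':=\lfloor\theta_1(a+\varepsilon k_1)\rfloor$ nonzero entries, and each row of $S(:,J)$ has at most $b':=\lfloor\theta_2(b+\varepsilon k_2)\rfloor$;*
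3. *$|I|\le2\lambda\nu_1r$ and $|J|\le2\lambda\nu_2r$.*

**Algorithm 2: Exact Robust CUR.**

*Input:* access to $D$, and $a,b,k_1,k_2,\delta$. *Output:* a CUR decomposition of $L$.

1. Sample $I,J$ as in Theorem 3.3, with $\varepsilon=\gamma/5$ and $\lambda=400\gamma^{-2}\log((m+n)/\delta)$.
2. Obtain $L(I,J)$ by running Algorithm 1 on $D(I,J)$ with parameters $a',b',k_1',k_2',\delta/2$.
3. Find $b'+1$ disjoint column bases of $L(I,J)$. For each $i\in[m]$ and each basis, compute the vector in the row space of $L(I,J)$ that agrees with $D(i,J)$ on that basis. Take as $L(i,J)$ a candidate within Hamming distance $b'$ of $D(i,J)$.
4. Recover $L(I,:)$ in the same way, using $a'+1$ disjoint row bases.
5. Choose a nonsingular $r\times r$ submatrix $U=L(I_1,J_1)$ of $L(I,J)$. Return $C=L(:,J_1)$, $U$ and $R=L(I_1,:)$.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.1, the following holds with probability at least $1-\delta$. Algorithm 2 reads at most $2\lambda\nu_1r$ rows and $2\lambda\nu_2r$ columns of $D$, and its output satisfies $L=CU^{-1}R$. The number of operations is*
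$$O\big(\lambda^2r^2(\nu_2m+\nu_1n)\big)+\operatorname{poly}(\nu_1,\nu_2,r,\lambda).$$

Lemma 4.1 gives two concrete cases.

**Corollary 3.5.** *Let $S\neq0$ be $\alpha$-sparse. Theorems 3.1 and 3.4 apply in each of the following situations.*

1. *$\mathbb F=\mathbb R$, and $\alpha(\mu_1+\mu_2)r<1/2$, where $\mu_1,\mu_2$ are the incoherences of $\Delta_1L\Delta_2$ for some invertible diagonal $\Delta_1,\Delta_2$. The scalings need not be known, and one may take $\nu_i=\mu_i$.*
2. *$\mathbb F$ is arbitrary, every $r$ rows and every $r$ columns of $L$ are independent, and $\alpha<1/(4r)$. Here one may take $\nu_1=\nu_2=1$.*

### 3.3. Sharpness of the Threshold

When $\gamma=0$, the data may fail to determine $L$.

**Proposition 3.6.** *Let $x,y$ be positive rationals with $x+y=1/2$. There are distinct real matrices $L,L'$ of equal rank, both satisfying (A1) with $k_1=1/x$ and $k_2=1/y$, and a matrix $D$ such that $D-L$ and $D-L'$ are $(1,1)$-sparse. For $x=y=1/4$ one can have $\mu_1=\mu_2=1$ and $\alpha=1/(4r)$.*

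One might still hope for an algorithm that goes beyond the threshold whenever the solution happens to be unique. The next theorem excludes this, already in the model of [1].

**Theorem 3.7.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given $D\in\mathbb Q^{m\times n}$, $r$ and $\alpha$, returns $L$ with probability at least $2/3$ under the following promises:*

1. *$L$ is a rational matrix of rank $r$ and polynomial bit length, and $D-L$ is $\alpha$-sparse;*
2. *$\alpha\mu_1(L)r\le\frac14+\varepsilon$ and $\alpha\mu_2(L)r\le\frac14+\varepsilon$;*
3. *no other real matrix of rank at most $r$ has an $\alpha$-sparse difference from $D$.*

## 4. Strength and Its Passage to Submatrices

### 4.1. Basic Properties

We state the properties for rows. Those for columns follow by transposition.

**Lemma 4.1.**

1. *$k_1(L)\ge k$ if and only if deleting any set $X$ of rows lowers the rank by at most $|X|/k$. In particular, strength is unchanged by field extension and by invertible diagonal scaling on either side. For integer $k$, the condition says that the rows contain $k$ disjoint bases.*
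2. *Over $\mathbb R$, $k_1(L)\ge m/(\mu_1(L)r)$.*
3. *If every $r$ rows are independent, then each subspace of $\operatorname{col}L$ of dimension $d\ge1$ has support of size at least $m-r+d\ge dm/r$. Hence $k_1(L)=m/r$.*
4. *For any weights $f_1,\dots,f_m\ge0$, some row basis $B$ satisfies $\sum_{i\in B}f_i\le k_1(L)^{-1}\sum_if_i$.*

*Proof.* The rank lost by deleting $X$ is the dimension of the space of vectors in $\operatorname{col}L$ supported on $X$. With Theorem 2.3, this gives part 1.

For part 2, let $\mathcal U\subseteq\operatorname{col}L$. The orthogonal projection onto $\mathcal U$ has trace $\dim\mathcal U$. Its diagonal entries are at most $\mu_1(L)r/m$ and vanish outside $\operatorname{supp}\mathcal U$.

For part 3, the rows outside the support have rank at most $r-d$, so there are at most $r-d$ of them.

For part 4, choose $B$ greedily in order of increasing weight. For each $s\ge0$, the number of $i\in B$ with $f_i>s$ equals the rank lost by deleting $\{i:f_i>s\}$. This is at most $|\{i:f_i>s\}|/k_1(L)$. Integrate over $s$. ∎

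The next inequality appears in Marsaglia and Styan [16].

**Lemma 4.2.** *Let $E$ have rank $t$, and put $u=\dim(\operatorname{col}E\cap\operatorname{col}L)$ and $v=\dim(\operatorname{row}E\cap\operatorname{row}L)$. Then $\operatorname{rank}(L+E)\ge r+t-u-v$.*

*Proof.* Take rank factorizations $L=AB^\top$ and $E=A'B'^\top$. Then $L+E=[A\ A'][B\ B']^\top$. The factors have ranks $r+t-u$ and $r+t-v$, and the inner dimension is $r+t$. Apply Sylvester's rank inequality. ∎

### 4.2. Uniform Sampling

*Proof of Theorem 3.3.* Put $\xi=e^{-\varepsilon^2\lambda/2}\le\delta(m+n)^{-8}$. We treat the row sample, and may assume $\theta_1=\lambda/k_1<1$, since otherwise $I=[m]$.

We first count the sets $X=\operatorname{supp}\mathcal U$ of a given size $s$, where $0\ne\mathcal U\subseteq\operatorname{col}L$. Necessarily $s\ge k_1$. Let $\Phi$ be the span of the rows outside $X$. No row indexed by $X$ lies in $\Phi$, so $\Phi$ determines $X$.

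Fix $\lfloor k_1\rfloor$ disjoint row bases. One of them, say $B$, has $|B\cap X|\le2s/k_1$. The space $\Phi$ is spanned by the rows in $B\setminus X$ and at most $|B\cap X|$ others. Thus $X$ is determined by $B$ and two subsets of $[m]$ of size at most $2s/k_1$. The number of possible $X$ is at most
$$m(m+1)^{4s/k_1}\le(m+n)^{5s/k_1}.$$

By Chernoff's bound, $|I\cap X|<(1-\varepsilon)\theta_1s$ with probability at most $\xi^{s/k_1}$. Summing over $X$ and $s$, except with probability $m(m+n)^5\xi$ we have
$$|I\cap\operatorname{supp}\mathcal U|\ge(1-\varepsilon)\theta_1k_1\dim\mathcal U\qquad\text{for all }\mathcal U\subseteq\operatorname{col}L.$$
Then $L(I,:)$ has rank $r$ and row strength at least $k_1'$. When the corresponding statement holds for $J$, the matrix $L(I,J)$ has the column space of $L(I,:)$ and the row space of $L(:,J)$. This proves part 1.

The number of sampled outliers in a column is binomial with mean at most $\theta_1a\le\lambda/2$. By Bernstein's inequality it exceeds $\theta_1a+\varepsilon\lambda$ with probability at most $\xi$. Finally, $|I|$ has mean $\lambda\nu_1r\ge\lambda$, and exceeds twice its mean with probability at most $e^{-\lambda/3}\le\xi$.

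For rows and columns together, the failure probability is at most $((m+n)^6+m+n+2)\xi\le\delta/2$. ∎

## Appendix A. Excluding Spurious Solutions

In this appendix the entries of all $G_j$ and $H_i$ are independent indeterminates, and $\mathbb K$ is the field they generate over $\mathbb F$. Let $\Omega_i=\{j:S_{ij}\ne0\}$. Form $\Gamma_i$ by placing the matrices $G_j$, $j\in\Omega_i$, side by side. It has $N$ rows and $w_i=p|\Omega_i|\le N/2$ columns, and it has full column rank.

Call a tuple $Y=(Y_1,\dots,Y_m)$ of $N\times N$ matrices *admissible* if $(Y_i(s,s'))_{i\in[m]}$ lies in the column space of $L$ for every position $(s,s')$.

**Lemma A.1.** *Assume (A1), (A2), $4a\le k_1$, $N=2bp$ and $q\ge2N/k_1$. If $Y$ is admissible over $\mathbb K$ and $\operatorname{col}(Y_iH_i)\subseteq\operatorname{col}\Gamma_i$ for all $i$, then $Y=0$.*

*Proof.* Suppose $Y\ne0$. Put
$$t_i=\operatorname{rank}Y_i,\qquad d_i=\dim(\operatorname{col}Y_i\cap\operatorname{col}\Gamma_i),\qquad c_i=t_i-d_i.$$
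For families $P,Q$ of elements of $\mathbb K$, write $\operatorname{td}(P\mid Q)$ for the transcendence degree of $\mathbb F(P,Q)$ over $\mathbb F(Q)$. We use the following consequence of (1.1). In an $n_1\times n_2$ matrix of rank $t$, the $(n_1-t)(n_2-t)$ entries outside a row basis and a column basis are rational functions of the remaining entries.

**Part 1: the parameters in $Y$.** Apply Lemma 4.1(4) with weights $t_i(2N-t_i)$ to obtain a row basis $B$ of $L$. By admissibility, each $Y_i$ is an $\mathbb F$-linear combination of the $Y_l$ with $l\in B$. One of these is therefore nonzero. Rescale $Y$ so that one of its entries equals $1$; the hypotheses are unaffected.

Each $Y_l$ is a rational function of the $t_l(2N-t_l)$ entries in a row basis and a column basis. The row containing the entry $1$ can be included in the relevant row basis. Hence
$$\operatorname{td}(Y)\le\frac1{k_1}\sum_it_i(2N-t_i)-1.\tag{A.1}$$

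**Part 2: the constraints on $G$.** Fix $i$. Choose an invertible matrix over $\mathbb F(Y)$ whose first $N-t_i$ rows annihilate $\operatorname{col}Y_i$, and multiply $\Gamma_i$ by it on the left. The top $(N-t_i)\times w_i$ block of the product has rank $w_i-d_i$. Consequently
$$(N-t_i-w_i+d_i)\,d_i=d_i(N-w_i-c_i)\ge0$$
of its entries are rational functions of the others. It follows that
$$\operatorname{td}(\Gamma_i\mid Y)\le Nw_i-d_i(N-w_i-c_i).$$

Choose a transcendence basis of $\mathbb F(Y,G)$ over $\mathbb F(Y)$ among the entries of $G=(G_j)_j$, and call the other entries *redundant*. By the last inequality, $\Gamma_i$ contains at least $d_i(N-w_i-c_i)$ redundant entries. By (A2), each entry of $G$ occurs in at most $a$ of the $\Gamma_i$. Using first $1/a\ge4/k_1$ and then $w_i\le N/2$, we obtain
$$\operatorname{td}(G\mid Y)\le nNp-\frac4{k_1}\sum_id_i\Big(\frac N2-c_i\Big).\tag{A.2}$$

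**Part 3: the constraints on $H$.** Each of the $q$ columns of $H_i$ lies in $\{h:Y_ih\in\operatorname{col}\Gamma_i\}$. This subspace has codimension $c_i$ and is defined over $\mathbb F(Y,G)$. Therefore
$$\operatorname{td}(H\mid Y,G)\le mNq-\frac{2N}{k_1}\sum_ic_i.\tag{A.3}$$

The left sides of (A.1)–(A.3) sum to the transcendence degree of $\mathbb K$ over $\mathbb F$, which is $nNp+mNq$. Since $t_i=c_i+d_i$, adding the three inequalities gives
$$k_1\le\sum_i\Big[(c_i+d_i)(2N-c_i-d_i)-2Nd_i+4c_id_i-2Nc_i\Big]=-\sum_i(c_i-d_i)^2\le0.$$
This is a contradiction. ∎

**Corollary A.2.** *Under the same hypotheses, draw the entries of $G$ and $H$ independently and uniformly from $\Sigma$. With probability at least $1-mNq/|\Sigma|$, the only admissible $Y$ over $\mathbb F$ with $\operatorname{col}(Y_iH_i)\subseteq\operatorname{col}\Gamma_i$ for all $i$ is $Y=0$.*

*Proof.* Consider the linear map
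$$(Y,E_1,\dots,E_m)\mapsto(Y_iH_i-\Gamma_iE_i)_{i\in[m]},$$
where $Y$ is admissible and $E_i$ is $w_i\times q$. It is injective over $\mathbb K$, by Lemma A.1 and the full column rank of $\Gamma_i$. In bases defined over $\mathbb F$, its matrix has $mNq$ rows and entries linear in $G,H$. Some maximal minor is thus a nonzero polynomial of degree at most $mNq$. Apply the Schwartz–Zippel lemma. ∎

## Appendix B. Analysis of the Algorithms and Proofs of Theorems 3.1 and 3.4

The next two lemmas concern one round of Algorithm 1. Both assume that, at the start of the round, $L(:,T)$ is known, $T\ne[n]$ and $\mathcal Z\subseteq\ker L$.

**Lemma B.1.** *In Step 2, the set $X$ and the columns $L(:,X)$ can be computed with polynomially many operations.*

*Proof.* To find $X$, delete indices one at a time as long as the family remains impossible to partition. By Theorem 2.3 and minimality, $|X|>2b\operatorname{rank}X$. For each $l\in X$, the set $X\setminus\{l\}$ splits into $2b$ independent sets. Counting elements shows that each of them is a basis of $\operatorname{span}\{v_j:j\in X\}$.

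Fix a row $i$. Let $\mathcal A_i$ be the set of $y\in\mathbb F^X$ such that
$$\sum_{j\in X}z_jy_j+\sum_{j\in T}z_jL_{ij}=0\quad\text{for all }z\in\mathcal Z\text{ supported on }X\cup T.$$
This affine space is known, and it contains $L(i,X)$. The restrictions to $X$ of these vectors $z$ are exactly the linear relations among $(v_j)_{j\in X}$. Hence
$$\mathcal A_i=L(i,X)+\{(\varphi(v_j))_{j\in X}:\varphi\text{ a linear functional}\}.$$
In particular, any values prescribed on a basis extend uniquely to an element of $\mathcal A_i$.

If $\varphi(v_l)\neq0$, then $\varphi$ is also nonzero somewhere on each of the $2b$ bases in $X\setminus\{l\}$. Distinct elements of $\mathcal A_i$ therefore differ in at least $2b+1$ places. Thus $L(i,X)$ is the only element within Hamming distance $b$ of $D(i,X)$.

Take $2b\ge b+1$ disjoint bases in $X$, and extend the values of $D(i,X)$ from each. One basis avoids the outliers of row $i$, so one candidate is $L(i,X)$. The distance test identifies it. ∎

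**Lemma B.2.** *In Step 3, the system (3.2) has a nonzero solution. With probability at least $1-(m+n)N^2/|\Sigma|$, every nonzero solution strictly enlarges $\mathcal Z$ and keeps it inside $\ker L$.*

*Proof.* **Part 1: existence.** By (3.1),
$$\frac{aq}N<\frac{2a}{k_1}+\frac aN\le\frac{2a}{k_1}+2\gamma=1-\frac{2b}{k_2},$$
so $p(N-aq)>N^2/k_2$. Put $n'=n-|T|\ge1$ and $r'=|T_0|$. Lemma 4.1(1) gives $n'\ge k_2(r-r')$.

Impose the equations $Z_jH_i=0$ whenever $j\notin T$ and $S_{ij}\ne0$. Impose also $\sum_jL_{ij}A_j=0$ for $i$ in a row basis of $L$, with $A_j$ as in Step 3. Together these imply (3.2). They are at most $n'apq+rN^2$ homogeneous linear equations in $n'pN+r'N^2$ unknowns. Since
$$n'p(N-aq)>\frac{n'N^2}{k_2}\ge(r-r')N^2,$$
there is a nonzero solution.

**Part 2: correctness.** Given any solution of (3.2), put $Y_i=\sum_jL_{ij}A_j$. This tuple is admissible, and
$$Y_iH_i=-\sum_{j\in\Omega_i\setminus T}S_{ij}G_jZ_jH_i$$
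has its columns in $\operatorname{col}\Gamma_i$. On the event of Corollary A.2, $Y=0$. This says that all the new vectors lie in $\ker L$.

**Part 3: progress.** Consider the map
$$(z_j)_{j\notin T}\mapsto\sum_{j\notin T}G_jz_j\otimes v_j,\qquad z_j\in\mathbb F^p.$$
Partition the $v_j$ into $2b$ independent sets, and split $I_N$ into $2b$ blocks of $p$ columns. If $G_j$ is the $s$th block whenever $v_j$ lies in the $s$th set, the map is injective. A maximal minor is therefore a nonzero polynomial in $G$ of degree at most $np$. So the map is injective for random $G$, except with probability $np/|\Sigma|$.

Suppose that it is injective and that all the new vectors already lie in $\mathcal Z$. Passing to the quotient in Step 1 gives $\sum_{j\notin T}G_jZ_j\otimes v_j=0$. Taking one column of the $Z_j$ at a time shows that every $Z_j=0$. Part 2 then gives $\sum_{j\in T_0}L_{ij}A_j=0$ for all $i$. The columns indexed by $T_0$ are independent, so the solution is zero.

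Since $p,q\le N$, the two failure probabilities sum to at most $(m+n)N^2/|\Sigma|$. ∎

*Proof of Theorem 3.1.* Suppose that $D-L'$ is $(a,b)$-sparse, and let $E=L'-L$ have rank $t$. Then $E$ is $(2a,2b)$-sparse. Its column space is spanned by $t$ columns, so it is supported on at most $2at$ coordinates. Likewise, its row space is supported on at most $2bt$. By (A1) and Lemma 4.2,
$$\operatorname{rank}L'\ge r+t-\frac{2at}{k_1}-\frac{2bt}{k_2}=r+2\gamma t.$$
Thus $\operatorname{rank}L'\le r$ forces $L'=L$.

As long as the event in Lemma B.2 holds, each round preserves the assumptions on $T$ and $\mathcal Z$ and increases $|T|$ or $\dim\mathcal Z$. Since $\dim\ker L<n$, it suffices that this event holds in the first $n$ executions of Step 3. That has probability at least $1-\delta$, and the algorithm then reaches $T=[n]$ within $2n$ rounds. Finally, $N\le2b+a/(2\gamma)$, so each round takes $\operatorname{poly}(m,n,1/\gamma)$ operations. ∎

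*Proof of Theorem 3.4.* Work on the event of Theorem 3.3. We have $a',b'\ge1$, because $a,b\ge1$ and $\varepsilon\lambda\ge1$. With $\varepsilon=\gamma/5$,
$$\frac{a'}{k_1'}+\frac{b'}{k_2'}\le\frac{1/2-\gamma+2\varepsilon}{1-\varepsilon}\le\frac12-\frac\gamma2.$$
By Theorem 3.1, Step 2 returns $L(I,J)$ except with probability $\delta/2$, at cost $\operatorname{poly}(\nu_1,\nu_2,r,\lambda)$.

The column strength of $L(I,J)$ exceeds $2b'\ge b'+1$. Hence the required bases exist, and every nonzero vector in its row space has more than $2b'$ nonzero entries. That space contains every $L(i,J)$, since $L(I,J)$ has rank $r$. One basis avoids the at most $b'$ outliers of $D(i,J)$. So $L(i,J)$ is a candidate, and it is the only one that passes the distance test. Step 4 is symmetric, and (1.1) gives $L=CU^{-1}R$.

After the interpolation matrices are precomputed, each row costs $O(b'r|J|)$ operations and each column costs $O(a'r|I|)$. Since $a',b'\le\lambda$, the stated bound follows. ∎

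## Appendix C. Ambiguity at the Threshold: Proof of Proposition 3.6

By transposition we may assume $y\le1/4$. Choose an even $t$ such that $yt$ is an integer. For $f=1,\dots,t/2$, the real and imaginary parts of $(e^{\mathrm i\pi(2f-1)j/t})_{j\in[t]}$ span a plane. These planes are mutually orthogonal, and their projections have constant diagonal $2/t$. Grouping them gives orthogonal projections with $\Pi_0+\Pi_1+\Pi_2=I$ and constant diagonals $2y$, $2y$ and $1-4y$.

With $\ell=\lceil(1-4y)/(2y)\rceil$ trailing blocks, put
$$M=[\,\Pi_0+\tfrac12\Pi_2,\ \Pi_2,\dots,\Pi_2\,],\qquad M'=[\,-\Pi_1-\tfrac12\Pi_2,\ \Pi_2,\dots,\Pi_2\,].$$
Both have rank $2xt$, and all their row leverage scores equal $2x$. By Lemma 4.1(2), their row strengths are at least $1/(2x)$.

Multiply the trailing blocks by a scalar tending to infinity. The column leverage scores tend to $2y$ on the first block, and to $(1-4y)/\ell\le2y$ on any trailing block. Strength is unchanged by scaling, so both column strengths are at least $1/(2y)$.

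Obtain $L$ and $L'$ by replacing each entry of $M$ and $M'$ by a constant $2\times2$ block. This doubles the strengths. Since $M-M'=[I,0,\dots,0]$, the difference $L-L'$ consists of $t$ all-ones $2\times2$ blocks on disjoint rows and columns. Let $D$ agree with $L'$ on the diagonals of these blocks and with $L$ elsewhere. Then $D-L$ and $D-L'$ are $(1,1)$-sparse.

When $y=1/4$ we have $\ell=0$. The matrices are then $4r\times4r$, with all leverage scores equal to $1/4$. ∎

## Appendix D. Hardness Beyond the Threshold: Proof of Theorem 3.7

We reduce from 3-SAT with three distinct variables in each clause. By Valiant and Vazirani [22] and the standard parsimonious reduction to this form, $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable such formula.

Let the formula have variables $g\in[h]$ and clauses $c\in[\tau]$. Let $\rho$ be the least power of $4$ that is at least $\max\{101\tau,\tau/\varepsilon\}$, and put
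$$\ell=2\rho-\tau,\qquad\eta=\tau/\ell\le1/200,\qquad r=h\rho.$$

### D.1. The Construction

We need a rational orthogonal $\rho\times\rho$ matrix $Q$ with all minors nonzero and all $Q_{ij}^2\le2/\rho$. Let $Q_0$ be the normalized Sylvester–Hadamard matrix, which is rational, and take
$$Q=Q_0(I-K)(I+K)^{-1}.$$
Here $K$ is skew-symmetric. Its upper entries are drawn independently from $100\rho^24^\rho$ equally spaced rationals in $[0,1/(5\rho^2)]$. Then $\|Q-Q_0\|_2\le2\|K\|_2\le0.4/\sqrt\rho$, which gives the entry bound.

Each of the fewer than $4^\rho$ minors of $\det(I+K)\,Q$ is a polynomial in $K$ of degree at most $\rho^2$. None is identically zero, because Cayley transforms are dense in $SO(\rho)$ and $Q_0\,SO(\rho)$ contains a signed copy of every permutation matrix. Thus all minors are nonzero with probability at least $0.99$. We assume this from now on.

For $s\in\{0,1\}$, define
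$$W_s=\frac1{\sqrt2}\begin{bmatrix}I\\(-1)^sQ^\top\end{bmatrix},\qquad P_s=(-1)^sW_sW_s^\top=\frac12\begin{bmatrix}(-1)^sI&Q\\Q^\top&(-1)^sI\end{bmatrix}.$$
Any $\rho$ rows of $W_s$ are independent, and $P_0,P_1$ differ only on the diagonal. Identify the first $\tau$ coordinates with the clauses, and call the other $\ell$ coordinates *main*.

For an assignment $\sigma\in\{0,1\}^h$, form $L_\sigma$ from $\bigoplus_gP_{\sigma_g}$ as follows.

1. Repeat each main row four times, and call the four copies a *group*. Repeat each main column twice.
2. Multiply each clause row $(g,c)$ by $1/4$.
3. For each clause $c$, replace all columns $(g,c)$ by a single column $c$. It equals $1/4$ times the sum of the columns $(g,c)$ over the three variables $g$ of $c$.

Both $L_\sigma$ and its main submatrix have rank $r$. The value of $\sigma_g$ affects only two kinds of entries. The first kind form $\ell$ diagonal blocks of size $4\times2$, with constant value $(-1)^{\sigma_g}/2$. The second kind are the entries $((g,c),c)$ for clauses $c$ containing $g$.

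Define $D$ to agree with every $L_\sigma$ outside these positions. In each diagonal block, give $D$ two rows $(\frac12,-\frac12)$ and two rows $(-\frac12,\frac12)$. At $((g,c),c)$, give $D$ the value that $L_\sigma$ takes when the literal of $g$ in $c$ is true.

Then $D-L_\sigma$ has at most one nonzero entry in each row and exactly two in each main column. In column $c$ it has one for each false literal. Hence
$$D-L_\sigma\text{ is }(2,1)\text{-sparse}\iff\sigma\text{ satisfies the formula}.\tag{D.1}$$
Append zero rows or columns so that $m=2n$, and put $\alpha=1/n$. Now $\alpha$-sparse means $(2,1)$-sparse.

### D.2. Incoherence

The main rows $w$ of $W_s$ satisfy $\sum ww^\top=I-\frac12\Pi$, where $\Pi$ projects onto the first $\tau$ coordinates of $\mathbb R^\rho$. The inverse of this matrix is $I+\Pi$. We have $w^\top(I+\Pi)w\le\frac12+\frac\tau\rho$ for a main row, and $w^\top(I+\Pi)w=1$ for a clause row.

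In the factorization of $L_\sigma$ induced by the $W_{\sigma_g}$, the Gram matrices of the left and right factors dominate $4\bigoplus_g(I-\frac12\Pi)$ and $2\bigoplus_g(I-\frac12\Pi)$, respectively. The row and column leverage scores are therefore at most
$$\max\Big\{\frac14\Big(\frac12+\frac\tau\rho\Big),\frac1{64}\Big\}\qquad\text{and}\qquad\max\Big\{\frac12\Big(\frac12+\frac\tau\rho\Big),\frac3{32}\Big\}.$$
Since $\alpha m=2$ and $\alpha n=1$,
$$\alpha\mu_i(L_\sigma)r\le\frac14+\frac\tau{2\rho}\le\frac14+\varepsilon\qquad(i=1,2).\tag{D.2}$$

### D.3. Classification of Solutions

**Lemma D.1.** *If a real matrix $L^*$ has rank at most $r$ and $D-L^*$ is $(2,1)$-sparse, then $L^*=L_\sigma$ for some $\sigma$.*

*Proof.* A bar denotes restriction to the main rows and columns. Choose $\sigma$ to minimize the number of nonzero entries of $E=\bar L^*-\bar L_\sigma$. The matrix $E$ is $(4,2)$-sparse. In Parts 1–3 we suppose that $t=\operatorname{rank}E>0$ and derive a contradiction.

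**Part 1: dimension estimates.** Vectors in $\operatorname{col}\bar L_\sigma$ are constant on groups. Using one coordinate per group, this space is $\bigoplus_g\mathcal C_g$. Each $\mathcal C_g\subseteq\mathbb R^\ell$ has dimension $\rho$, and any $\rho$ coordinates are independent on it. The row space has the same form with multiplicity two. By Lemma 4.1(1) and (3), $k_2(\bar L_\sigma)\ge2\ell/\rho=4/(1+\eta)$.

Let $\mathcal U=\operatorname{col}E\cap\operatorname{col}\bar L_\sigma$ and $u=\dim\mathcal U$. The row space of $E$ is supported on at most $2t$ coordinates. Since $\operatorname{rank}\bar L^*\le r$, Lemma 4.2 gives
$$u\ge t-\frac{(1+\eta)t}2=\frac{(1-\eta)t}2.$$

Let $\mathcal G$ be the set of groups in the support of $\mathcal U$, and let $V$ be the set of variables owning such a group. As $E$ has at most $4t$ nonzero rows, $|\mathcal G|\le t$. If the projection of $\mathcal U$ to $\mathcal C_g$ has dimension $d_g\ge1$, its support contains at least $\ell-\rho+d_g\ge d_g\ell/\rho$ groups. Also $\sum_gd_g\ge u$. Therefore
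$$|\mathcal G|\ge u\ell/\rho\qquad\text{and}\qquad|V|(\ell-\rho)+u\le t.$$
Substituting $\rho=(1+\eta)\ell/2$ and $\eta\le1/200$ yields
$$|\mathcal G|\ge\frac{1-\eta}{1+\eta}t\ge0.99t,\qquad|V|\ell\le\frac{1+\eta}{1-\eta}t\le1.02t,\qquad|V|\rho-u\le\frac{2\eta t}{1-\eta}\le0.011t.\tag{D.3}$$

**Part 2: many columns of $E$ are supported on one group.** Fix $t$ columns that span $\operatorname{col}E$. Call one of them *private* if it has four nonzero entries, all in groups of $\mathcal G$, and no other fixed column is nonzero in those four rows.

Give each row in a group of $\mathcal G$ one unit of mass, shared equally among the fixed columns that are nonzero in it. A private column receives $4$, and every other column receives at most $7/2$. The total mass is $4|\mathcal G|$. Hence at most $8(t-|\mathcal G|)\le0.08t$ fixed columns are not private.

On the four rows of a private column, every vector of $\operatorname{col}E$ is a multiple of that column. If these rows meet two groups, we obtain a two-term linear relation between the corresponding coordinates, valid on $\mathcal U$. Suppose that $f$ private columns are of this kind, and take one relation from each. The relations form a multigraph on $\mathcal G$. Its degrees are at most $4$, because private columns have disjoint supports.

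For each $g\in V$, select $\rho$ of its $\ell$ groups uniformly at random. Both ends of a given edge are selected with probability at least $\frac{\rho(\rho-1)}{\ell(\ell-1)}\ge\frac14$. Some selection therefore retains at least $f/4$ edges. Each edge meets at most six others, so the retained edges contain a matching of size at least $f/28$.

The selected coordinates are independent on $\bigoplus_{g\in V}\mathcal C_g$, and hence so are the relations in the matching. They all vanish on $\mathcal U$, which has codimension $|V|\rho-u$ in that space. By (D.3), $f\le28\cdot0.011t<0.31t$.

Call a group *aligned* if it is the support of a private column. There are at least $0.92t-0.31t=0.61t>|V|\ell/2$ aligned groups. Thus some variable $g$ has more than $\ell/2$ of them.

**Part 3: changing $\sigma_g$.** Consider an aligned group of $g$. Some vector of $\mathcal U$ is a nonzero constant on it, so its private column is constant there as well. The four rows of $E$ in this group are therefore equal and nonzero. In particular, the four rows of $\bar L^*$ equal a single vector $y$.

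The group contains two different rows of $\bar D$. They differ in exactly the two positions of the diagonal block, and $y$ is within Hamming distance one of each. Hence $y$ agrees with both outside the block, and equals $(\frac12,\frac12)$ or $(-\frac12,-\frac12)$ inside it. Since the rows of $E$ are nonzero, $y$ takes the value belonging to $1-\sigma_g$.

Replacing $\sigma_g$ by $1-\sigma_g$ thus removes eight nonzero entries of $E$ for each aligned group of $g$. It creates at most eight for each other group of $g$, and changes nothing else. This contradicts the choice of $\sigma$. We conclude that $\bar L^*=\bar L_\sigma$.

**Part 4: the remaining entries.** Now $\bar L^*$ has rank $r$. For any row that is not main, the main entries of $L^*$ form a vector in $\operatorname{row}\bar L_\sigma$. So do the main entries of $L_\sigma$, which coincide with those of $D$. The two vectors differ in at most one place, and $k_2(\bar L_\sigma)>1$, so they are equal. The same argument applies to columns, because $k_1(\bar L_\sigma)\ge4\ell/\rho>2$.

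Thus $L^*$ and $L_\sigma$ agree on every main row and every main column. Applying (1.1) with a core inside the main submatrix gives $L^*=L_\sigma$. ∎

*Proof of Theorem 3.7.* The construction takes randomized polynomial time, and all its entries have polynomial bit length. Suppose that the formula has exactly one satisfying assignment $\sigma$ and that all minors of $Q$ are nonzero. By (D.1), (D.2) and Lemma D.1, the instance satisfies all three promises with $L=L_\sigma$.

The assignment can be read from the diagonal blocks of $L$ and checked against the formula. An algorithm as in the theorem would therefore find it with probability at least $0.99\cdot\frac23>\frac12$. By [22], this implies $\mathrm{NP}=\mathrm{RP}$. ∎
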